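\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{Explicit stabilized integrators and second order optimality\\ in stiff optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit stabilized methods with $s$ stages allow stepsizes that grow like $s^2$. We ask whether, at such stepsizes, the minimum of a stiff control problem is still a minimum after discretization. On a scalar test problem with nonconvexity parameter $\gamma\in(0,1)$, the Chebyshev and RKC schemes with fixed damping turn it into a saddle point. Among explicit Runge-Kutta methods with positive weights and one control value per stage, the longest interval of stepsizes that preserves the minimum has exact order $s^\alpha$, where $\alpha=2-\frac2\pi\arcsin\gamma$. This order is attained by internally stable second order methods that coincide with their double adjoint. With only two control values per step, the growth $s^2$ is recovered. For a class of problems with symmetric linear dynamics and a nonconvex state cost, both variants converge with order $1/2$ in $L^2$, uniformly in the stiffness.
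\end{abstract}

\section{Introduction}

This paper is concerned with explicit Runge-Kutta discretizations of stiff optimal control problems, of which the simplest example is
\begin{equation}\label{eq:test}
\min_u~J(u)=\frac12\int_0^T\big(u^2-\gamma^2y^2\big)dt;\qquad \dot y=\lambda(u-y),\quad y(0)=0.
\end{equation}
Here $y$ is the state, $u$ is the control, $\lambda>0$ is the stiffness, and $0<\gamma<1$. The integrand is not convex. However, in the norm of $L^2(0,T)$,
\begin{equation}\label{eq:energy}
\|u\|^2=\|y\|^2+\lambda^{-2}\|\dot y\|^2+\lambda^{-1}y(T)^2\ge\|y\|^2 ,
\end{equation}
so that $J(u)\ge\frac12(1-\gamma^2)\|u\|^2$. The second order sufficient optimality condition thus holds uniformly in $\lambda$ and $T$. Problem \eqref{eq:test} is a normal form for scalar linear quadratic problems, and it occurs as the second variation of nonlinear problems with a convex cost (Remark~\ref{rem:normal}).

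The convergence theory of Runge-Kutta methods in optimal control is due to Hager \cite{Hager00}, see also \cite{BL06}. For methods with positive weights, it provides a discrete local minimizer when the stepsize $h$ is small enough, depending on the problem. Almuslimani and Vilmart \cite{AV} adapted the Chebyshev and RKC methods of \cite{HoS80} to stiff control problems. They derived recurrences for the method that integrates the costate backward in time, which they call the double adjoint, and proved its internal stability in the undamped case. Their schemes need $s=\bigo(\sqrt{h\lambda})$ stages. That analysis concerns the first order optimality conditions. It leaves open whether the computed stationary point is a minimizer when $h\lambda$ is large.

We show that for \eqref{eq:test} it is not (Proposition~\ref{prop:rkc}), and we determine the cost of repairing this. For explicit methods with positive weights and one control value per stage, the longest interval of values $h\lambda$ on which the minimum survives has exact order $s^\alpha$, where
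\begin{equation}\label{eq:alpha}
\alpha=\alpha(\gamma):=2-\frac2\pi\arcsin\gamma\in(1,2)
\end{equation}
(Theorem~\ref{th:main}). The exponent moves continuously from that of the Chebyshev method to that of the explicit Euler method. It is attained by methods of order two that are their own double adjoint and have internal stability functions bounded by $1$. The same construction recovers the exponent $2$ if only two control values per step are used (Theorem~\ref{th:method}).

A closely related line of work is discrete maximal regularity, established for A-stable methods with an invertible coefficient matrix in \cite{KLL16}. Theorem~\ref{th:main} can be read as the sharp counterpart in $\ell^2$ for explicit methods. Several of our tools are classical. The exponent \eqref{eq:alpha} is that of Szeg\H o's Markov inequality at a corner \cite{Sze25}. Fractional integrators as a means of keeping a constant phase margin go back to Bode \cite{Bode45}, and we discretize them as in \cite{Lub86}. Trade-offs between acceleration and robustness are also known for gradient methods \cite{Gan,MRJ,VSL}. Finally, our methods imitate a diagonally implicit method by explicit stages, an idea developed for initial value problems in \cite{AVZ26}, where the inner iteration is run until convergence. In our setting every inner stage carries a control and a quadrature weight, and a prescribed operator norm must be kept over arbitrarily many steps.

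Section~\ref{sec:pre} fixes the notation and examines the schemes of \cite{AV}. Section~\ref{sec:main} contains the barrier and the new methods. In Section~\ref{sec:appl} we prove an error bound that is uniform in the stiffness for symmetric linear dynamics with a nonconvex cost, and a lower bound on the work for the heat equation.

\section{Preliminaries}\label{sec:pre}

\subsection{Discretization, double adjoint, and convexity interval}

Throughout, a Runge-Kutta method $(A,b)$ has weights $b_i>0$ with $\sum_ib_i=1$, and $R$ denotes its stability function. As in \cite{Hager00,AV}, the equation $\dot y=f(u,y)$ is discretized with $h=T/N$ by
\[
y_{ki}=y_k+h\sum_ja_{ij}f(u_{kj},y_{kj}),\qquad y_{k+1}=y_k+h\sum_ib_if(u_{ki},y_{ki}).
\]
The running cost is integrated by the same method. Unless otherwise stated, the stage controls $u_{ki}$ are independent unknowns. The double adjoint has weights $b_i$ and coefficients $b_ja_{ji}/b_i$, so its matrix is the adjoint of $A$ for the inner product with weights $b_i$. The only further condition for order two in optimal control is the classical one, $b^TA\one=\frac12$, where $\one$ is the vector of ones \cite{Hager00}.

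We equip stage vectors with the norm $\|v\|^2=h\sum_{k,i}b_i|v_{ki}|^2$. Let $\cA$ be the $N\times N$ block lower triangular matrix with blocks $A$ on the diagonal and $\one b^T$ below it. For \eqref{eq:test} and $x=h\lambda$, the stages satisfy $y=x\cA(u-y)$, that is,
\[
y=K_N(x)u,\qquad K_N(x):=x\cA(I+x\cA)^{-1}.
\]
The discrete cost is $\frac12(\|u\|^2-\gamma^2\|y\|^2)$. If $\|K_N(x)\|\le1/\gamma$, it is convex in $u$ and minimal at $u=0$. Otherwise it is unbounded below. We therefore define the \emph{convexity interval} $[0,\beta_\gamma]$ of the method by
\[
M(x):=\sup_{N\ge1}\|K_N(x)\|,\qquad \beta_\gamma:=\sup\{\beta\ge0\,;\ M(x)\le1/\gamma\text{ for all }x\in[0,\beta]\}.
\]
The number $M(x)$ is also the best constant in the discrete maximal regularity estimate $\|\lambda y\|\le M\|f\|$ for $\dot y=-\lambda y+f$, $y(0)=0$. For the explicit Euler method, $K_N(x)$ is a delayed convolution with $x(1-x)^k$, whence $\beta_\gamma\ge1$.

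\begin{remark}\label{rem:normal}
Consider $\dot y=ay+v$, $y(0)=0$, with running cost $v^2+2pvy+qy^2$. Eliminating $v$ gives $\dot y^2+2\lambda y\dot y+\mu y^2$ for some real $\lambda,\mu$. This is convex if and only if $\mu\ge\lambda^2$. Its integral is nonnegative for all $T$ if and only if $\mu\ge0$ and $\lambda\ge-\sqrt\mu$. If the second property holds without the first, then $\lambda>0$ and $\mu=(1-\gamma^2)\lambda^2$ with $0<\gamma\le1$. The change of control $u=y+\dot y/\lambda$ commutes with the discretization and gives a multiple of \eqref{eq:test}, possibly with the borderline value $\gamma=1$.

For a nonlinear example, take $\dot y=\lambda(u-y+y^2)$, $y(0)=0$, and the convex cost $\frac12\int_0^T((u+a)^2+(y-a)^2)dt-ay(T)/\lambda$ with $a=(1+\gamma^2)/2$. Along both exact and discrete trajectories this cost equals $a^2T+\frac12(\|u\|^2-\gamma^2\|y\|^2)$. Its second variation at $u=0$ is therefore \eqref{eq:test}.
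\end{remark}

\subsection{Chebyshev and RKC methods}

Let $T_i$ and $U_i$ be the Chebyshev polynomials of the first and second kinds. Fix a damping $\eta\ge0$ and put $\omega_0=1+\eta/s^2$ and $\tau_i=T_i(\omega_0)$. With $f_i=f(u_{ki},y_{ki})$, the two schemes of \cite{AV} have the stages $y_{k0}=y_k$ and
\begin{equation}\label{eq:cheb}
\tau_1y_{k1}=\omega_0y_{k0}+\omega hf_0,\qquad
\tau_iy_{ki}=2\tau_{i-1}(\omega_0y_{k,i-1}+\omega hf_{i-1})-\tau_{i-2}y_{k,i-2}.
\end{equation}
Here $\omega=T_s(\omega_0)/T_s'(\omega_0)$ for the Chebyshev method and $\omega=T_s'(\omega_0)/T_s''(\omega_0)$ for RKC. In both cases $y_{k+1}-y_k$ is a positive multiple of $y_{ks}-y_k$, and the method is stable for $0\le x\le(1+\omega_0)/\omega$.

\begin{proposition}\label{prop:rkc}
There are $c,x_0>0$, depending only on $\eta$, such that for both methods
\[
\|K_N(x)\|\ge c\sqrt x\qquad\text{for all } s\ge8,\ N\ge1,\ x_0\le x\le(1+\omega_0)/\omega .
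\]
In this range, the discretization of \eqref{eq:test} is unbounded below whenever $h\lambda>(c\gamma)^{-2}$.
\end{proposition}

\begin{proof}
Constants depend only on $\eta$. Since $K_1$ is a diagonal block of $K_N$, we take $N=1$. For $j\le s$ we have $1\le\tau_j\le C$ and $j+1\le U_j(\omega_0)\le C(j+1)$. Since $T_s'=sU_{s-1}$ and $T_sT_s''\le(T_s')^2$, both methods have $\omega\ge c/s^2$. Solving \eqref{eq:cheb} shows that, for $j\ge1$, the weight $b_j$ is proportional to $\tau_jU_{s-1-j}(\omega_0)$, and that
\[
K_1(x)_{ij}=2\omega x\,\frac{\tau_j}{\tau_i}\,U_{i-1-j}(t),\qquad i>j\ge1,\quad t=\omega_0-\omega x .
\]
Let $q=\lfloor s/4\rfloor$ and let $B=(U_{i-1-j}(t))$ with $q<i\le2q$, $1\le j\le q$. The weights $b_1,\dots,b_{2q}$ are comparable, and $B$ has rank at most two. Hence $\|K_1(x)\|\ge c\,\omega x\|B\|_F$, with the Frobenius norm.

Choose $x_0$ so that $1-t=\omega x-\eta/s^2\ge4/q^2$. If $t=\cos\vartheta\ge0$ with $0<\vartheta\le\pi/2$, then $4/q^2\le\sin^2\vartheta\le2\omega x$. A sum of $\sin^2(n\vartheta)$ over $q$ consecutive $n$ is at least $q/2-1/(2\sin\vartheta)\ge q/4$, so $\|B\|_F^2\ge q^2/(8\omega x)$. If $-1\le t<0$, the same bound holds, because $\omega x\ge1$ and the identity $U_n^2+U_{n-1}^2-2tU_nU_{n-1}=1$ gives $U_n^2+U_{n-1}^2\ge\frac12$. Thus $\|K_1(x)\|\ge cq\sqrt{\omega x}\ge c\sqrt x$.
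\end{proof}

The proof exhibits a resonance. Within a step, \eqref{eq:cheb} behaves like a weakly damped oscillator, which the stage controls can drive at its own frequency.

\section{Explicit methods with long convexity intervals}\label{sec:main}

\begin{theorem}\label{th:main}
Let $0<\gamma\le\gamma_0<1$ and let $\alpha$ be given by \eqref{eq:alpha}. Let $\beta_\gamma^*(s)$ be the supremum of $\beta_\gamma$ over the explicit Runge-Kutta methods with at most $s$ stages and positive weights of sum one. Then
\[
c\,s^\alpha\le\beta^*_\gamma(s)\le25\,s^\alpha\qquad\text{for all }s\ge1,
\]
where $c>0$ depends only on $\gamma_0$.
\end{theorem}

\subsection{A barrier for general explicit Runge-Kutta methods}

Put $\theta=\arcsin\gamma$, so that $\alpha\pi/2=\pi-\theta$. For real $a<a'$, let $\Omega(a,a')$ be the closure of the lens $|\arg\frac{z-a}{a'-z}|<\theta$. The modulus of this argument is the sum of the angles at $a$ and $a'$ of the triangle $a,a',z$. Hence the lens lies in the sector $|\arg(z-a)|\le\theta$ and in the disc with diameter $[a,a']$. We need the following case of the Bernstein-Walsh inequality.

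\begin{lemma}\label{lem:lens}
Let $F$ be a scalar or matrix polynomial of degree at most $n$ with $\|F\|\le1$ on $\Omega(a,a')$. If $r:=|z-a|/(a'-a)\le\frac15$, then $\|F(z)\|\le\exp(3nr^{1/\alpha})$.
\end{lemma}

\begin{proof}
The function $v=(\frac{z-a}{z-a'})^{1/\alpha}$ maps the exterior of the lens conformally onto the right half-plane, with $v(\infty)=1$. The maximum principle for $F\cdot(\frac{1-v}{1+v})^n$ gives $\|F(z)\|\le|\frac{1+v}{1-v}|^n$ outside the lens. If $r\le\frac15$, then $|v|\le(5r/4)^{1/\alpha}\le\frac12$, and $\log|\frac{1+v}{1-v}|\le2|v|\log3\le3r^{1/\alpha}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $0<\beta<\beta_\gamma$ and $F(z)=\cA(I+z\cA)^{-1}$. The identity $F(z)=F(x)(I+(z-x)F(x))^{-1}$ shows that
\begin{equation}\label{eq:disc}
\|xF(x)\|\le\frac1\gamma\quad\Longrightarrow\quad\|F(z)\|\le\frac1{\gamma x-|z-x|}\quad\text{for }|z-x|<\gamma x .
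\end{equation}
Let $z$ be interior to $\Omega(0,\beta)$ and take $x=|z|^2/\Re z$. Then $x\le\beta$ and $|z-x|=x|\sin\arg z|<\gamma x$. Hence $(I+z\cA)^{-1}=I-zF(z)$ is bounded independently of $N$. The first stage of step $k$ in the vector $(I+z\cA)^{-1}\one$ is $R(-z)^k$. It follows that $|R(-z)|^{N-1}=\bigo(\sqrt N)$, and so $|R(-z)|\le1$ on $\Omega(0,\beta)$.

If $\beta\ge5e$, Cauchy's estimate on $|z|=e$ and Lemma~\ref{lem:lens} give
\[
1=R'(0)\le e^{-1}\exp\big(3s(e/\beta)^{1/\alpha}\big),
\]
that is, $\beta\le e(3s)^\alpha\le25s^\alpha$. If $\beta<5e$ there is nothing to prove.
\end{proof}

\subsection{A fractional method of order two}

We start from the algebraically stable second order method with $a_{11}=a_{21}=a_{22}=\frac13$, $a_{12}=0$ and $b_1=b_2=\frac12$. Each of its two implicit stages is replaced by a block of $m$ explicit stages. Let $1<\alpha\le2$ and $\eps>0$, and define for $i=0,\dots,m-1$
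\[
r_i=\binom{i+4}4,\qquad w_i=r_ir_{m-1-i}\Big/\binom{m+8}9,\qquad \sum_{n\ge1}e_n\zeta^n=(1-\zeta)^{-\alpha}-1 .
\]
The $r_i$ are the Taylor coefficients of $(1-\zeta)^{-5}$, so that $\sum_iw_i=1$. Given a starting value $y_*$, a block consists of the stages
\begin{equation}\label{eq:block}
Y_i=y_*+\eps\sum_{j<i}e_{i-j}\frac{r_j}{r_i}\Big(\frac h{3g}f_j+y_*-Y_j\Big),\qquad f_j=f(u_j,Y_j),
\end{equation}
and returns $\bar f=\sum_iw_if_i$. The constant $g$ is specified below. The first block uses $y_*=y_k$ and returns $\bar f_1$. The second uses $y_*=y_k+\frac h3\bar f_1$ and returns $\bar f_2$. Finally, $y_{k+1}=y_k+\frac h2(\bar f_1+\bar f_2)$.

To obtain the tableau, define the weighted shift $(Zv)_0=0$, $(Zv)_i=r_{i-1}v_{i-1}/r_i$, and set
\[
E=(I-Z)^{-\alpha}-I,\qquad G=g^{-1}\eps E(I+\eps E)^{-1},\qquad\Pi=\one w^T,
\]
where $g:=w^T\eps E(I+\eps E)^{-1}\one$, so that $w^TG\one=1$. The method has $s=2m$ stages and reads
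\begin{equation}\label{eq:tableau}
A=\frac13\begin{pmatrix}G&0\\ \Pi&G\end{pmatrix},\qquad b=\frac12\begin{pmatrix}w\\w\end{pmatrix}.
\end{equation}
We call a control \emph{blockwise constant} if it takes a single value in each block, and we put $t_\alpha:=\frac14\,2^{-\alpha/(\alpha-1)}$.

\begin{theorem}\label{th:method}
There are absolute constants $\delta_0,C_1>0$ with the following property. Let $1<\alpha\le2$, $0<\delta\le\delta_0$ and $\eps=1/(\delta m^\alpha)$, and assume that $\beta:=t_\alpha\delta m^\alpha\ge3$. Then \eqref{eq:tableau} is an explicit method of order two with positive weights, which equals its double adjoint up to reversing the order of the stages. Moreover, for all $x\in[0,\beta]$:
\begin{enumerate}
\item[(a)] the stability function and all internal stability functions, of the method and of its double adjoint, have modulus at most $1$ at $-x$;
\item[(b)] if $\alpha<2$, then $M(x)\le\max\{1+C_1\delta,\ 1/\sin(\alpha\pi/2)\}$;
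\item[(c)] $\|K_N(x)u\|\le(1+C_1\delta)\|u\|$ for all $N$ and all blockwise constant $u$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Take $\delta=\min\{\delta_0,1,(1/\gamma_0-1)/C_1\}$ and $m=\lfloor s/2\rfloor$, and note that $\sin(\alpha\pi/2)=\gamma$ and $t_\alpha\ge t_{\alpha(\gamma_0)}$. If $t_\alpha\delta m^\alpha\ge3$, use Theorem~\ref{th:method}(b). Otherwise use the explicit Euler method. In both cases $\beta_\gamma\ge t_{\alpha(\gamma_0)}\delta s^\alpha/27$.
\end{proof}

With the same $\delta$ and $\alpha=2$, part (c) shows that blockwise constant controls preserve the minimum of \eqref{eq:test} on an interval of length proportional to $s^2$.

\subsection{Stability analysis}

We equip $\R^m$ with the inner product with weights $w_i$. Then $\|\one\|=1$ and $\Pi$ is the orthogonal projector onto $\one$. Let $P$ be the isometry that reverses the order of the components. We have
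\[
w_i\frac{r_{i-1}^2}{r_i^2}=w_{i-1}\frac{r_{i-1}}{r_i}\,\frac{r_{m-1-i}}{r_{m-i}}\le w_{i-1},\qquad
(Z^*v)_i=\frac{r_{m-2-i}}{r_{m-1-i}}\,v_{i+1}\quad(i\le m-2),
\]
and therefore
\begin{equation}\label{eq:Z}
\|Z\|\le1,\qquad Z^*=PZP .
\end{equation}
Two estimates on the resolvent of $E$ are the basis for Theorem~\ref{th:method}.

\begin{lemma}\label{lem:res}
Let $1<\alpha\le2$, $0<t\le t_\alpha$ and $\sigma(t)=(I+tE)^{-1}\one$.
\begin{enumerate}
\item[(i)] The components of $\sigma(t)$ lie in $[0,1]$, and $\|\sigma(t)\|\le C_0/(tm^\alpha)$ for an absolute constant $C_0$.
\item[(ii)] If $\alpha<2$, then $\|tE(I+tE)^{-1}\|\le1/\sin(\alpha\pi/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use a discrete form of the subordination principle \cite{Baz00}. Put $p=(1-\zeta)^\alpha$ and $\Phi=p/(t+(1-t)p)$. Then $(I+tE)^{-1}=\Phi(Z)$, and $r_i\sigma_i$ is the coefficient of $\zeta^i$ in $(1-\zeta)^{-5}\Phi$. The series $\psi=1-(1-\zeta)^{\alpha/2}$ and $(1-\psi)/(1-\zeta)$ have nonnegative coefficients, and $\psi(0)=0$. With $t'=t/(1-t)$, partial fractions give
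\[
\frac{(1-t)\Phi}{1-\zeta}=\frac{1-\psi}{t'+(1-\psi)^2}\cdot\frac{1-\psi}{1-\zeta}
=\sum_{n\ge0}c_n\,\psi^n\frac{1-\psi}{1-\zeta},\qquad c_n=\Re\big(1+\mathrm i\sqrt{t'}\big)^{-n-1}.
\]
Since $|c_n|\le1$ and $\sum_n\psi^n(1-\psi)=1$, the coefficients of this series lie in $[-1,1]$. Now $t\Phi=p\,(1-(1-t)\Phi)$, so
\[
t(1-\zeta)^{-5}\Phi=(1-\zeta)^{\alpha-4}\cdot\frac{1-(1-t)\Phi}{1-\zeta}.
\]
The first factor has positive coefficients and the second has coefficients in $[0,2]$. Comparing with $2(1-\zeta)^{\alpha-5}$ and using Bernoulli's inequality, we obtain
\[
0\le t\sigma_i\le2\prod_{j=1}^i\Big(1-\frac\alpha{j+4}\Big)\le2\Big(\frac4{i+4}\Big)^\alpha .
\]
The norm bound follows from $w_i\le C(i+4)^4/m^5$ and $2\alpha\le4$. Since $E$ has nonnegative entries, $\sigma=\one-tE\sigma\le\one$ componentwise.

(ii) By \eqref{eq:Z} and von Neumann's inequality \cite{vN51}, $\|\phi(Z)\|\le\sup_{|\zeta|<1}|\phi(\zeta)|$ for every bounded holomorphic $\phi$ on the unit disc. We take $\phi=z/(1+z)$, where $z=t(v^\alpha-1)$ and $v=1/(1-\zeta)$, so that $\Re v>\frac12$. If $|v|\le2^{1/(\alpha-1)}$, then $|z|\le\frac12$ and $|\phi|\le1$.

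Otherwise write $|\arg v|=\frac\pi2-\varphi$, where $\sin\varphi\ge1/(2|v|)$. The disc with center $v^\alpha$ and radius $|v|^\alpha\sin\varphi\ge1$ lies in the sector $|\arg|\le\alpha\pi/2$. Hence $z$ lies in this sector, and so does $1/z$ if $z\neq0$. The distance from $-1$ to the sector is $\sin(\alpha\pi/2)$, which gives $|\phi|=|1+1/z|^{-1}\le1/\sin(\alpha\pi/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:method}]
All constants in $\bigo(\cdot)$ are absolute, and we assume $C_0\delta\le\frac14$. Since $\eps=t_\alpha/\beta\le t_\alpha$, Lemma~\ref{lem:res}(i) gives $g=1-w^T\sigma(\eps)\in[1-C_0\delta,1]$. The method is thus well defined. It is explicit because $G$ is strictly lower triangular, and $b^TA\one=\frac16(2w^TG\one+1)=\frac12$. By \eqref{eq:Z}, $G^*=PGP$, while $\Pi^*=\Pi=P\Pi P$. Hence the adjoint of $A$ is $A$ with the order of the stages reversed.

\emph{Step 1: one block.} Let $0<x\le\beta$ and put
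\[
\xi=\frac x3,\qquad q=\frac1{1+\xi},\qquad\xi'=\frac\xi g,\qquad t=\eps(1+\xi')\le\eps\Big(1+\frac{2\beta}3\Big)\le t_\alpha .
\]
A direct calculation gives
\begin{equation}\label{eq:S}
S:=(I+\xi G)^{-1}=\frac{I+\xi'(I+tE)^{-1}}{1+\xi'},\qquad I-S=\frac{\xi'}{1+\xi'}\,tE(I+tE)^{-1}.
\end{equation}
By Lemma~\ref{lem:res}(i), the components of $S\one$ lie in $[1/(1+2\xi),1]$. Using $g\le(1+\xi)/(1+\xi')\le1$ and $S^*=PSP$, we also get
\begin{equation}\label{eq:almost}
\|q^{-1}S^*\one-\one\|=\|q^{-1}S\one-\one\|\le1-g+\xi'\|\sigma(t)\|\le2C_0\delta .
\end{equation}
Set $\rho=w^TS\one$ and $\kappa=\xi\rho$. Then $|\rho/q-1|\le2C_0\delta\le\frac12$ and
\begin{equation}\label{eq:kappa}
\frac\xi{1+2\xi}\le\kappa\le\min\Big\{\xi,\frac32\Big\}.
\end{equation}
For $\dot y=-\lambda y$ and $y_k=1$, the two blocks of stages are $S\one$ and $(1-\kappa)S\one$, and
\begin{equation}\label{eq:R}
R(-x)=1-\tfrac32\kappa(2-\kappa)\in[-\tfrac12,1].
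\end{equation}
This proves (a).

\emph{Step 2: the coupling between blocks.} We have $3\cA=I\otimes G+L\otimes\Pi$, where $L$ is the strictly lower triangular $2N\times2N$ matrix whose entries below the diagonal are $1$ for two blocks of the same step and $\frac32$ otherwise. For $v=(v_{k1},v_{k2})_k$,
\begin{equation}\label{eq:accr}
2v^T(I+L)v=\frac32\Big(\sum_k(v_{k1}+v_{k2})\Big)^2+\frac12\sum_k(v_{k1}-v_{k2})^2\ge0 .
\end{equation}
We claim that $\|(I+\nu L)^{-1}\|=\bigo(1)$ in the Euclidean norm, uniformly in $N$ and $\nu\in[0,\frac32]$. For $\nu\le\frac12$, \eqref{eq:accr} gives the bound $2$. For $\nu\ge\frac12$, the solution of $(I+\nu L)v=f$ is
\[
v_{k1}=f_{k1}-\nu z_k,\qquad v_{k2}=f_{k2}-\nu z_k-\nu v_{k1},
\]
where $z_k=\frac32\sum_{j<k}(v_{j1}+v_{j2})$ satisfies $z_0=0$ and
\[
z_{k+1}=\big(1-\tfrac32\nu(2-\nu)\big)z_k+\tfrac32\big((1-\nu)f_{k1}+f_{k2}\big).
\]
The coefficient of $z_k$ has modulus at most $\frac12$, which proves the claim.

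In particular, $W(\nu):=I-(I+\nu L)^{-1}=\bigo(1)$. With $\kappa_0=\xi q=1-q$,
\begin{equation}\label{eq:W}
W(\kappa)-W(\kappa_0)=(\kappa/\kappa_0-1)\,W(\kappa_0)(I+\kappa L)^{-1}=\bigo(\delta).
\end{equation}

\emph{Step 3: an almost orthogonal splitting.} Since $\Pi S\Pi=\rho\Pi$, multiplication by $I+x\cA=I\otimes S^{-1}+\xi L\otimes\Pi$ verifies the formula
\[
K_N(x)=I-(I+x\cA)^{-1}=I\otimes(I-S)+W(\kappa)\otimes\rho^{-1}S\Pi S .
\]
Let $\Pi'=I-\Pi$. By \eqref{eq:almost}, both $S\Pi$ and $\Pi S$ equal $q\Pi+\bigo(\delta q)$. Therefore
\[
I-S=(1-q)\Pi+\Pi'(I-S)\Pi'+\bigo(\delta q),\qquad\rho^{-1}S\Pi S=q\Pi+\bigo(\delta q).
\]
Together with \eqref{eq:W}, this yields an absolute constant $C_1$ such that
\begin{equation}\label{eq:split}
\big\|K_N(x)-H\otimes\Pi-I\otimes\Pi'(I-S)\Pi'\big\|\le C_1\delta q,\qquad H:=(1-q)I+qW(\kappa_0).
\end{equation}
We have $H=B(I+B)^{-1}$ with $B=\xi(I+L)$. By \eqref{eq:accr}, $|Bv|\le|v+Bv|$, so $\|H\|\le1$. The term containing $\Pi'$ vanishes on blockwise constant vectors, which proves (c).

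For $\alpha<2$, write $\gamma=\sin(\alpha\pi/2)$. Lemma~\ref{lem:res}(ii) and \eqref{eq:S} give
\[
\|I-S\|\le\frac1\gamma\Big(1-\frac1{1+\xi'}\Big)\le\frac1\gamma-\frac q2 .
\]
The two tensor products in \eqref{eq:split} act on orthogonal subspaces, so
\[
\|K_N(x)\|\le\max\{1,\ 1/\gamma-q/2\}+C_1\delta q .
\]
Choosing $\delta_0=\min\{1/(4C_0),1/(2C_1)\}$ proves (b).
\end{proof}

\begin{remark}
For a small fixed $c>0$ and $s\to\infty$, the least possible value of $\sup_{x\le cs^2}M(x)$ among the methods of Theorem~\ref{th:main} has exact order $\log s$. Indeed, $\beta_\gamma\ge cs^2$ implies $s^{2\gamma/\pi}\le25/c$. Conversely, $\gamma=1/\log s$ gives $s^\alpha\ge s^{2-\gamma}=s^2/e$. For the Chebyshev and RKC methods this maximal regularity constant grows at least linearly in $s$, by Proposition~\ref{prop:rkc}.
\end{remark}

\begin{remark}
We measure work by evaluations of $f$. For $\alpha<2$, the recurrence \eqref{eq:block} stores all previous stages of the block. For $\alpha=2$, multiplication by $(I-Z)^2$ reduces it to a three-term recurrence. The value of $\delta$ provided by the proof is small and has not been optimized, so our results concern the growth in $s$ and not the efficiency for moderate $s$.
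\end{remark}

\section{Two stiff control problems}\label{sec:appl}

\subsection{A problem with a nonconvex state cost}

Consider, in $\R^d$,
\begin{equation}\label{eq:V}
\min_u~J(u)=\int_0^T\Big(\frac12|u|^2+V(y)\Big)dt;\qquad\dot y=D(u-y),\quad y(0)=y^0 .
\end{equation}
We assume that $D$ is symmetric with eigenvalues in $[0,\Lambda]$, that $V\ge0$ has an $\ell$-Lipschitz gradient, and that $V(y)+\frac12\gamma^2|y|^2$ is convex for some $\gamma\in(0,1)$. The state is $y=y^0+K(u-y^0)$ with a linear operator $K$, and $\|K\|\le1$ by \eqref{eq:energy}. Hence $J$ is strongly convex with modulus $1-\gamma^2$ and has a unique minimizer $u$.

We identify stage vectors isometrically with step functions in $L^2(0,T)$, by dividing each time step into consecutive intervals of lengths $hb_i$. The discrete state for a control $v$ is then $y^0+K_h(v-y^0)$, where $K_h$ acts as $K_N(h\lambda)$ on each eigenspace of $D$.

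\begin{theorem}\label{th:conv}
Let $1<M_0<1/\gamma$. Apply to \eqref{eq:V} the method of Theorem~\ref{th:method}, with $1+C_1\delta\le M_0$ and $h\Lambda\le\beta$, in one of two ways:
\begin{enumerate}
\item[(i)] with independent stage controls and $\alpha=\alpha(1/M_0)$;
\item[(ii)] with blockwise constant controls and $\alpha=2$.
\end{enumerate}
Then the discrete cost is strongly convex with modulus $1-\gamma^2M_0^2$. Its minimizer $u_h$ and the associated state $y_h$ satisfy
\[
\|u_h-u\|+\|y_h-y\|\le C\sqrt{hH_0},\qquad H_0:=\tfrac12|y^0|^2+V(y^0),
\]
where $C$ depends only on $\gamma$, $M_0$ and $\ell$.
\end{theorem}

For fixed $\delta$, variant (ii) needs only $\bigo(1+\sqrt{h\Lambda})$ stages. The proof uses the following consistency estimate. Let $Q$ denote averaging over each time step. For $v\in L^2(0,T)$, extended by zero to $t<0$, put $[v]=\sup_{0<\tau\le h}\|v-v(\cdot-\tau)\|$.

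\begin{lemma}\label{lem:cons}
Under the assumptions of Theorem~\ref{th:conv}, $\|v-Qv\|\le[v]$ and $\|K_hQv-Kv\|\le C[v]$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
The first bound follows from $\|v-Qv\|^2\le h^{-1}\int_0^h\|v-v(\cdot-\tau)\|^2d\tau$. Let $\bar v=Qv$. Since $\|K\|\le1$ and $\|\bar v-\bar v(\cdot-h)\|\le[v]$, it suffices to show that
\[
\|(K_h-K)\bar v\|\le C\|\bar v-\bar v(\cdot-h)\|.
\]
After diagonalizing $D$, we may take $d=1$ and $0<x=hD\le\beta$.

The function $\bar v$ is a sum of jumps at the grid points. At $k$ steps after a unit jump, the discrete response is $1-R_iR^k$, where $R_i$ and $R$ are the internal and final stability functions at $-x$. The exact response is $1-e^{-x(k+\tau)}$ with $\tau\in[0,1]$. By Young's convolution inequality, it remains to bound
\[
\Sigma:=\sum_{k\ge0}\sup_{i,\tau}\big|R_iR^k-e^{-x(k+\tau)}\big| .
\]
From \eqref{eq:kappa} and \eqref{eq:R}, $1-|R|\ge c\min\{x,1\}$, which settles the case $x\ge1$. For $x\le1$, Step~1 above gives $R_i=1+\bigo(x)$ and $R=e^{-x}+\bigo(x^2)$. Hence
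\[
\Sigma\le\frac{Cx}{1-|R|}+\frac{|R-e^{-x}|}{(1-|R|)(1-e^{-x})}\le C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Let $\Pi_h$ be the orthogonal projector of stage vectors onto the admissible controls. Theorem~\ref{th:method} gives $\|K_h\Pi_h\|\le M_0$, and the strong convexity of the discrete cost $J_h$ follows.

We first estimate the regularity of the exact solution. Extend $u$ and $y$ by $y^0$ for $t<0$. The control $u(\cdot-\tau)$ has the state $y(\cdot-\tau)$ and the cost $J(u)+\tau H_0-\int_{T-\tau}^T(\frac12|u|^2+V(y))dt$. Strong convexity of $J$ therefore gives
\[
\frac{1-\gamma^2}2\|u-u(\cdot-\tau)\|^2+\int_{T-\tau}^TV(y)\,dt\le\tau H_0 .
\]
With $\Delta=\sqrt{hH_0}$ we deduce $[y-y^0]\le[u-y^0]\le C\Delta$. Put $\phi=\nabla V(y)$. Since $V\ge0$, we have $|\nabla V|^2\le2\ell V$, and the same inequality yields $[\phi(T-\cdot)]\le C\Delta$.

Let $\bar y=y^0+K_h(Qu-y^0)$. Lemma~\ref{lem:cons} gives $\|Qu-u\|+\|\bar y-y\|\le C\Delta$. Since the method is its own double adjoint, time reversal transforms $K_h$ into $K_h^*$, just as it transforms $K$ into $K^*$. The lemma thus also gives
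\[
\|Q\phi-\phi\|+\|K_h^*Q\phi-K^*\phi\|\le C\Delta .
\]
Using the optimality condition $u+K^*\phi=0$, we can write
\[
\nabla J_h(Qu)=\Pi_h\big(Qu-u+K_h^*Q\phi-K^*\phi\big)+\Pi_hK_h^*\big(\nabla V(\bar y)-Q\phi\big),
\]
which has norm at most $C\Delta$. Strong convexity of $J_h$ implies $\|u_h-Qu\|\le C\Delta$. Finally, $\|y_h-\bar y\|\le M_0\|u_h-Qu\|$.
\end{proof}

\begin{remark}
The schemes \eqref{eq:cheb} with independent stage controls do not converge uniformly on this class. Take $d=1$, $y^0=0$ and $V(y)=\gamma^2e^{-y^2/2}$. The solution is $u=y=0$, with cost $\gamma^2T$. By Proposition~\ref{prop:rkc}, we can fix $s$ and a stable value of $x$ with $\|K_1(x)\|>1/\gamma$. Let $D=x/h$.

The cost of step $k$ is $h(\gamma^2+j(y_k,u_k))$, where $u_k$ collects the stage controls and $j$ is continuous and independent of $h$. There is a small $v$ with $j(0,v)<0$, so $j(y,v)\le-c<0$ on some interval $|y|\le r$. For $|y|>r$ we have $j(y,0)\le b_0(V(r)-\gamma^2)<0$, because the first stage equals $y$ and $V\le\gamma^2$. Choosing $u_k\in\{v,0\}$ step by step shows that the discrete minimum is at most $(\gamma^2-c')T$, with $c'>0$ independent of $h$. This is consistent with the convergence theorem of \cite{AV}, where the problem is fixed as $h\to0$.
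\end{remark}

\subsection{Optimal control of the heat equation}

The convexity interval involves a continuum of eigenvalues and arbitrarily many equal steps. We now show that the barrier persists for a single partial differential equation on a fixed time interval. Consider, on $(0,1)$ with homogeneous Dirichlet boundary conditions,
\begin{equation}\label{eq:heat}
\min_u~\frac12\int_0^1\big(\|u\|_{L^2}^2-\gamma^2\|\partial_x^2y\|_{L^2}^2\big)dt;\qquad\partial_ty=\partial_x^2y+u,\quad y(0)=0 .
\end{equation}
We use central differences with $\Delta x=1/(d+1)$. After rescaling the controls, the semidiscrete problem splits into positive multiples of \eqref{eq:test}, with $\lambda_j=4\Delta x^{-2}\sin^2(j\pi\Delta x/2)$, $j=1,\dots,d$.

\begin{theorem}\label{th:heat}
Let $0<\gamma<1$ and $\alpha=\alpha(\gamma)$. Discretize the semidiscrete problem by explicit Runge-Kutta steps with positive weights, independent stage controls and stepsizes at most $\frac12$. The method and the stepsize may change at every step. If the discrete cost is bounded below, then the total number of stages satisfies
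\[
n\ge c\,\Delta x^{-2/\alpha},
\]
where $c>0$ depends only on $\gamma$. For any fixed number of equal steps, the methods \eqref{eq:tableau} give a discrete cost that is bounded below with $n=\bigo(\Delta x^{-2/\alpha})$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{th:method}(b). For the lower bound, regard the whole discretization as one explicit step of length $1$ with matrix $\cA$. Then $F(z)=\cA(I+z\cA)^{-1}$ is a polynomial of degree less than $n$. Some grid point $t$ lies in $[\frac14,\frac34]$. Applying $\cA$ to the indicator of the stages of the steps before $t$ gives $\|F(0)\|\ge\sqrt{t(1-t)}>\frac25$.

By assumption, $\|\lambda_jF(\lambda_j)\|\le1/\gamma$ for all $j$. With $a_0=10/\gamma$, \eqref{eq:disc} yields $\|F\|\le\frac1{10}$ on the discs $|z-\lambda_j|\le\gamma(\lambda_j-a_0)$. Put
\[
a_1=\max\{a_0,\,8\pi^2\cot^2\theta\},\qquad\Lambda=\lambda_d\ge2\Delta x^{-2}.
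\]
We may assume that $\Lambda$ is large in terms of $\gamma$. We claim that the discs cover $\Omega(a_0+a_1,\,a_0+\frac12\Lambda\cos^2\theta)$.

A point of this lens has the form $z=a_0+X+\mathrm iY$, with $a_1\le X\le\frac12\Lambda\cos^2\theta$ and $|Y|\le(X-a_1)\tan\theta$. The number $\lambda_*=a_0+X/\cos^2\theta$ satisfies $\lambda_1\le\pi^2\le\lambda_*\le2X/\cos^2\theta\le\Lambda$. Since $\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}\le\pi$, there is a $j$ with $0\le\lambda_*-\lambda_j\le2\pi\sqrt{\lambda_*}$. Then
\[
\begin{split}
|z-\lambda_j|^2-\gamma^2(\lambda_j-a_0)^2&=(\lambda_j-\lambda_*)^2\cos^2\theta+Y^2-X^2\tan^2\theta\\
&\le8\pi^2X-a_1X\tan^2\theta\le0 .
\end{split}
\]
As $X>0$, this inequality forces $\lambda_j>a_0$, and the claim follows.

Lemma~\ref{lem:lens}, applied to $10F$ at $z=0$, now gives $4\le\exp(3n(C/\Lambda)^{1/\alpha})$ with $C$ depending only on $\gamma$. This is the stated bound.
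\end{proof}

For comparison, stability alone is achieved by the Chebyshev method with $\bigo(\Delta x^{-1})$ stages, while the explicit Euler method needs a number of order $\Delta x^{-2}$. For $\gamma=\frac12$, preserving the minimum with independent stage controls takes a number of stages of exact order $\Delta x^{-6/5}$.

\end{document}
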